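# Regret Budgets Buy Pareto-Optimal Styles: The Limit of Preference-CFR

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual Regret Minimization (CFR) produces strong strategies but gives its user no control over their style. Preference-CFR (Pref-CFR) adds a simple rule: play a preferred strategy whenever the average regret is below a tolerance $\beta$, and otherwise play to reduce regret. The existing analysis bounds how much this rule can lose. It does not say what style the loss buys, or whether that style could be had more cheaply.

We answer both questions for two-player zero-sum games with perfect recall in which one player's opening decisions are styled. Although the rule contains no regularizer, its average strategy minimizes exploitability plus a $\beta$-weighted max-divergence from the preferred strategy. This holds for every initialization, and almost surely under Monte Carlo sampling. As the budgets vary, the limits are exactly the Pareto-optimal trade-offs between exploitability and positive style. Small budgets select an exact Nash equilibrium of best style whenever some equilibrium admits the preferred actions. We also convert a target statistic, such as a calling rate, into budgets automatically. Separate budgets at later decisions can fail, but a single budget for the whole tree handles styles at any depth.

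## 1 Introduction

Regret matching (Hart & Mas-Colell, 2000) and CFR (Zinkevich et al., 2007) underlie the strongest programs for imperfect-information games. Their average strategies approach the set of Nash equilibria (NE). A user who wants a particular equilibrium, or who would give up a little payoff for a recognizable style, needs more than this guarantee.

Ju et al. (2025) formulate this need as an optimization problem: among the acceptable strategies, find the one closest to a preferred strategy. Their algorithm, Pref-CFR, gives an information set a *vulnerability degree* $\beta$ and lets it play the preferred strategy while its average regret is at most $\beta$. Applied to the first decision of one player in Texas Hold'em, it produced large changes of style at little cost. However, they leave the distance in their problem unspecified and do not show that the algorithm optimizes any distance. They also ask how a statistic chosen by the user can be translated into parameters for each information set.

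We show that the vulnerability rule solves their problem exactly, for one specific distance.

1. **The limit.** The average strategy minimizes $\epsilon(\sigma)+\sum_I\beta_I\log(1/\theta_I(\sigma))$. Here $\epsilon$ is exploitability and $\theta_I$ is the share of the preferred strategy at $I$ (Theorem 4.1).
2. **Efficiency and selection.** Every limit is Pareto optimal, and every Pareto-optimal trade-off with positive shares is a limit. When an NE is compatible with the style, small budgets select one at no loss (Theorem 4.2). In Kuhn poker the selected bluffing frequency has a closed form.
3. **Calibration.** Repeatedly dividing a fixed total budget in proportion to the style delivered reaches the optimal frontier for a given opening statistic at rate $O(1/k)$ (Theorem 4.3).

The main step is that, against a slowly changing opponent, spending a regret budget greedily is a no-regret algorithm for an objective with a logarithmic barrier.

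**Related Work**

One line of work asks which equilibrium a solver finds. Ju et al. (2025) conjecture that the limit of regret matching does not depend on its initialization, and Leal (2026a) documents selection that depends on the solver. Fictitious play can wander in the equilibrium set forever (Moon, 2026), whereas some scale-invariant variants of regret matching settle at one point (Li & Huang, 2026). We know of no earlier result that identifies the limit of a regret-budget rule.

A second line builds the preference into the problem. It uses explicit regularization toward a reference policy (Jacob et al., 2022; Sokota et al., 2023; Leal, 2026b), Lagrange multipliers (Davis et al., 2019), or a fixed strategy mixed in with a probability chosen in advance (Johanson et al., 2007). The last of these, the restricted Nash response, is the closest to our limits. Standard methods can solve our convex program once it is written down. What is new is that the threshold rule of Pref-CFR already solves it. Risk budgets also appear in safe opponent exploitation (McCracken & Bowling, 2004; Ganzfried & Sandholm, 2015), where they certify safety.

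The program has the form used by Eisenberg & Gale (1959) for markets and by Kelly et al. (1998) for networks. Our calibration adapts alternating minimization (Csiszár & Tusnády, 1984) and the analysis of proportional response (Birnbaum et al., 2011).

## 2 Notation and Preliminaries

### 2.1 Game Theory

We consider a finite two-player zero-sum extensive-form game with perfect recall. The payoff to player 1 is $u$. Strategies are mixed and averaged as realization plans, so the strategy sets $\Sigma^1,\Sigma^2$ are polytopes and $u$ is bilinear. For $\sigma\in\Sigma^1$, the guaranteed payoff and the exploitability are
$$
\operatorname{val}(\sigma)=\min_{y\in\Sigma^2}u(\sigma,y),\qquad
\epsilon(\sigma)=\max_{\tau\in\Sigma^1}\operatorname{val}(\tau)-\operatorname{val}(\sigma).
$$
An information set of player 1 is an *opening* if player 1 has not acted before it. In Hold'em, each starting hand at the first decision is an opening.

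### 2.2 Counterfactual Regret Minimization

Let $\sigma_t$ be the profile in round $t$, and let $v_t(I)$ be its vector of counterfactual action values at $I$. The algorithm observes a uniformly bounded estimate $\hat v_t(I)$ whose conditional mean, given the past and $\sigma_t$, is $v_t(I)$. This covers chance sampling and external sampling (Lanctot et al., 2009). Feedback is *exact* if $\hat v_t=v_t$. The cumulative regrets are
$$
R_t(I,a)=R_0(I,a)+\sum_{s\le t}\big(\hat v_s(I,a)-\langle\sigma_s(I),\hat v_s(I)\rangle\big).
$$
The initial regrets $R_0$ are arbitrary. An arbitrary first strategy can be absorbed into them.

Given preference degrees $\delta(I,a)\ge1$, an *unstyled* information set uses
$$
\sigma_{t+1}(I,a)\ \propto\ \delta(I,a)\,R_t^+(I,a), \tag{1}
$$
and plays a fixed default when $R_t^+(I)=0$. Ordinary CFR is the case $\delta\equiv1$. We write $\bar\sigma_T^i$ for the average strategy of player $i$.

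### 2.3 The Vulnerability Rule

A *styled* information set has a budget $\beta_I>0$ and a preferred distribution $p_I$. Ju et al. take $p_I(a)\propto\delta(I,a)-1$. Put $B_t(I,a)=R_t(I,a)-\beta_It$.

If $\max_aB_t(I,a)\le0$, round $t+1$ is *preferred* and $\sigma_{t+1}(I)=p_I$. Otherwise it is a *recovery* round, and one of the following fixed rules is used:

- **(a)** play an action maximizing $B_t(I,a)$;
- **(b)** play an action maximizing $\delta(I,a)B_t(I,a)$;
- **(c)** play proportionally to $\delta(I,a)B_t^+(I,a)$.

Rule (a) is the one displayed in Section 4.1 of Ju et al. Rules (b) and (c) substitute $B$ for $R$ in their two preference updates. Ties may be broken arbitrarily.

## 3 Motivation

### 3.1 Measuring Style

We study two schemes. In both, player 2 uses (1) everywhere.

**Opening scheme.** This is Pref-CFR with a nonempty set $\mathcal O$ of openings styled and all other information sets unstyled. The *share* of the preferred strategy at $I\in\mathcal O$ is
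$$
\theta_I(\sigma)=\min_{a:\,p_I(a)>0}\frac{\sigma(I,a)}{p_I(a)} .
$$
It is the largest weight that $p_I$ can have when $\sigma(I)$ is written as a mixture. If $p_I$ is "always call", then $\theta_I$ is the calling probability. The quantity $\log(1/\theta_I)$ is the max-divergence $D_\infty(p_I\|\sigma(I))$.

**Whole-tree scheme.** Let the style be any nonempty polytope $P\subseteq\Sigma^1$, for example the strategies that meet given linear bounds on betting frequencies. Player 1 observes its payoff vector, or a bounded unbiased estimate of it, and keeps a single budget $\beta$. If its cumulative regret against $\Sigma^1$ is at most $\beta t$, it plays a best strategy in hindsight from $P$. Otherwise it plays a best strategy in hindsight from $\Sigma^1$. Here $\mathcal O$ consists of one index, and its share is
$$
\theta(\sigma)=\max\{\theta\in[0,1]:\ \sigma\in\theta P+(1-\theta)\Sigma^1\}.
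$$

In both schemes each share is a concave, piecewise linear function from $\Sigma^1$ to $[0,1]$, and some strategy has all shares equal to 1. Define
$$
\operatorname{Dis}(\sigma)=\sum_{I\in\mathcal O}\beta_I\log\frac1{\theta_I(\sigma)},\qquad b=\sum_{I\in\mathcal O}\beta_I .
$$

### 3.2 Why a Logarithm Appears

The following heuristic guides the proof. Suppose each preferred round costs a fixed regret $g>\beta$. The budget then pays for a fraction $\beta/g$ of the rounds, and this fraction maximizes $\beta\log\theta-\theta g$.

In self-play the price $g_t$ need not converge, and it can be negative. Let $s_t$ indicate the preferred rounds. If the unspent budget stays bounded and the price moves slowly, summation by parts gives
$$
\sum_ts_tg_t\approx\beta T,\qquad \sum_ts_tg_t^2\approx\beta\sum_tg_t .
$$
By Cauchy–Schwarz, the frequency of preferred rounds is then at least about $\beta$ divided by the *average* price. So fluctuations in the price cannot hurt. Appendix A makes this rigorous, including when the unspent budget grows without bound.

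## 4 Main Results

### 4.1 The Limit of Pref-CFR

Set $\rho_T=\sqrt{\log T/T}$ when feedback is exact and either rule (a) or the whole-tree scheme is used. In all other cases set $\rho_T=T^{-1/6}\log^{3/2}T$. Implied constants may depend on the game, the parameters and the run, but not on $T$. Under sampling, all statements hold almost surely.

**Theorem 4.1.** *In both schemes, for every initialization and tie-breaking,*
$$
\epsilon(\bar\sigma^1_T)+\operatorname{Dis}(\bar\sigma^1_T)\ \le\ \min_{\sigma\in\Sigma^1}\big[\epsilon(\sigma)+\operatorname{Dis}(\sigma)\big]+O(\rho_T). \tag{2}
$$
*All minimizers have the same shares $\theta_I^*>0$ and the same exploitability $\epsilon^*$. Moreover,*
$$
\theta_I(\bar\sigma^1_T)=\theta_I^*+O(\sqrt{\rho_T}),\qquad \epsilon(\bar\sigma^1_T)=\epsilon^*+O(\sqrt{\rho_T}).
$$

The preference degrees affect $(\epsilon^*,\theta^*)$ only through $p_I$. This agrees with the observation of Ju et al. that changing $\delta(\text{raise})$ from 5 to 10 makes almost no difference.

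### 4.2 Analysis of the Limit

Call an attainable pair $(\epsilon,\theta)$ *Pareto optimal* if no strategy has exploitability at most $\epsilon$ and every share at least $\theta_I$, with at least one of these inequalities strict.

**Theorem 4.2.**

1. *(Efficiency.) The limit $(\epsilon^*,\theta^*)$ is Pareto optimal, and it minimizes $\operatorname{Dis}$ among strategies of exploitability at most $\epsilon^*$. Conversely, every Pareto-optimal pair with positive shares is the limit for some positive budgets.*
2. *(Use of the tolerance.) We have $\epsilon^*\le b$. Every strategy $\tau$ with $\epsilon(\tau)\le b$ satisfies $\sum_I\frac{\beta_I}{b}\frac{\theta_I(\tau)}{\theta_I^*}\le2$. Both bounds can be attained.*
3. *(Prices.) In the opening scheme, let $y$ be any limit point of $\bar\sigma_T^2$. Let $g_I$ be the counterfactual loss of $p_I$ relative to the best action at $I$, against $y$ and with optimal continuation. Then $\theta_I^*=\min\{1,\beta_I/g_I\}$, where $\beta_I/0=\infty$.*
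4. *(Exact selection.) Suppose some NE strategy has all shares positive, and fix the ratios $\beta_I/b$. For all sufficiently small $b$ we have $\epsilon^*=0$, and $\theta^*$ maximizes $\prod_I\theta_I^{\beta_I}$ over NE strategies.*

Part 3 describes a market. Each opening has income $\beta_I$ and buys style at a price set by the opponent.

### 4.3 From a Statistic to Budgets

A user typically cares about one number, $S(\sigma)=\sum_{I\in\mathcal O}\lambda_I\theta_I(\sigma)$ with $\lambda_I>0$. If $\lambda_I$ is the probability of a starting hand and $p_I$ is "call", then $S$ is the overall calling rate.

Fix the total budget $b$ and begin with equal budgets. Let $(\epsilon^k,\theta^k)$ be the limit of run $k$, put $S^k=\sum_I\lambda_I\theta_I^k$, and update
$$
\beta_I^{k+1}=b\,\lambda_I\theta_I^k/S^k . \tag{3}
$$

**Theorem 4.3.** *For every $k\ge1$ we have $\epsilon^k\le b$ and*
$$
\epsilon^k-b\log S^k\ \le\ \min_\sigma\big[\epsilon(\sigma)-b\log S(\sigma)\big]+\frac{b\log|\mathcal O|}{k}.
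$$
*In particular, no strategy of exploitability at most $\epsilon^k$ has a statistic above $|\mathcal O|^{1/k}S^k$. The pairs $(\epsilon^k,S^k)$ converge to a Pareto-optimal pair for $(\epsilon,S)$, and every such pair with $S>0$ is obtained for some $b>0$.*

The user therefore sets one number in place of $|\mathcal O|$ numbers.

## 5 Examples

Both examples are exact calculations.

### 5.1 Selecting an Equilibrium of Kuhn Poker

The NE strategies of player 1 form a family $\sigma_\alpha$, $\alpha\in[0,1/3]$, which bets the jack with probability $\alpha$ and the king with probability $3\alpha$ (Kuhn, 1950). Let the jack prefer Bet with budget $\beta_{\mathrm J}$, and let the king prefer Pass with budget $\beta_{\mathrm K}$. If $b=\beta_{\mathrm J}+\beta_{\mathrm K}\le1/9$, then from every initialization
$$
\bar\sigma^1_T\to\sigma_\alpha,\qquad \alpha=\frac{\beta_{\mathrm J}}{3(\beta_{\mathrm J}+\beta_{\mathrm K})}.
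$$

To verify this, let $y$ be the NE strategy of player 2, modified to call with the queen with probability $c=1/3+6b\le1$. Player 2 is indifferent at that decision, so $y$ is a best response to $\sigma_\alpha$.

Against $y$, betting the jack costs $(3c-1)/6=3b$, passing the king costs $(c-1/3)/6=b$, and $\sigma_\alpha$ is optimal at the other decisions. The shares maximizing $u(\cdot,y)-\operatorname{Dis}$ are therefore $\beta_{\mathrm J}/(3b)=\alpha$ and $\beta_{\mathrm K}/b=1-3\alpha$. So $(\sigma_\alpha,y)$ is a saddle point of $u-\operatorname{Dis}$. By Theorem 4.1, every limit point of $\bar\sigma_T^1$ is an NE strategy with this $\alpha$.

### 5.2 Separate Budgets Can Fail at Second Decisions

Each player secretly picks Left or Right. Player 1 then picks Plain or Fancy without learning the opponent's side. The payoffs to player 1 are:

| | Same side | Different sides |
|---|---|---|
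| Plain | $1$ | $0$ |
| Fancy | $-15$ | $-8$ |

Both second decisions prefer Fancy, have $\beta=4$, and start at zero regret. For the choice of side, give player 1 initial regrets $(1,-7)$ and player 2 initial regrets $(1,0)$.

While both players pick Left, the values of player 1's two second decisions repeat the cycles $(-15,1,1,1)$ and $(-8,0,-8,0)$. The increments of the regret for Right then repeat $(7,-1,-9,-1)$ for player 1 and $(-7,1,1,1)$ for player 2. Neither regret ever becomes positive, so both players pick Left forever.

The limit plays Fancy with probability $1/4$ and guarantees $-3$. Choosing a side uniformly and playing Fancy with probability $2/7$ guarantees $-41/14>-3$. The limit is thus beaten in both style and safety. It also depends on the initialization, since the mirror-image start gives Right.

## 6 Conclusion and Prospect

The vulnerability degree was introduced as a tolerance, but it acts as the weight of a logarithmic barrier. This determines the limit of Pref-CFR for opening styles, proves that limit efficient, and makes calibration automatic. Section 5.2 shows that the result does not extend to separate budgets at arbitrary depth, while the whole-tree scheme covers deep styles with one budget.

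Our proof uses the regret-matching update (1) at unstyled information sets. It does not cover best-response updates there, or two players styled in the same run. It also requires positive budgets, so it does not decide the conjecture of Ju et al. about plain regret matching.

## Appendix A. Proof of Convergence

We use one probabilistic fact. By the Azuma–Hoeffding inequality, a union bound and the Borel–Cantelli lemma, the following holds almost surely. For all large $T$, all intervals $Q\subseteq\{1,\dots,T\}$ and all $I$,
$$
\Big\|\sum_{t\in Q}(\hat v_t(I)-v_t(I))\Big\|_\infty+\Big|\sum_{t\in Q}\langle\sigma_t(I),\hat v_t(I)-v_t(I)\rangle\Big|=O\big(\sqrt{|Q|\log T}\big). \tag{4}
$$
The same holds for the payoff vectors of the whole-tree scheme. We fix such a run, and the rest of the proof is deterministic.

### A.1 Regret Matching Moves Slowly

The link between the regret norm and stability is used by Farina et al. (2023), and the monotonicity of that norm by Anagnostides et al. (2025).

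**Lemma A.1.** *At an unstyled information set, $\max_aR_T^+(a)=O(\sqrt T)$ and $\sum_{t<T}\|\sigma_{t+1}-\sigma_t\|_1=O(\sqrt{T\log T})$.*

*Proof.* Let $\Phi_t=\sum_a\delta(a)R_t^+(a)^2$. For real $r,s$,
$$
(s^+-r^+)^2\le(s^+)^2-(r^+)^2-2r^+(s-r)\le(s-r)^2 .
$$
By (1), $\sum_a\delta(a)R_{t-1}^+(a)\,(R_t(a)-R_{t-1}(a))=0$. Hence
$$
\sum_a\delta(a)\big(R_t^+(a)-R_{t-1}^+(a)\big)^2\le\Phi_t-\Phi_{t-1}=O(1).
$$
So $\Phi_t$ is nondecreasing and $O(t)$, which gives the first claim.

The strategy is constant while $\Phi_t=0$. Once $\Phi_{t-1}>0$,
$$
\|\sigma_{t+1}-\sigma_t\|_1^2\le\frac{4\|\delta(R_t^+-R_{t-1}^+)\|_1^2}{\|\delta R_t^+\|_1^2}\le C\,\frac{\Phi_t-\Phi_{t-1}}{\Phi_t}\le C\log\frac{\Phi_t}{\Phi_{t-1}} .
$$
The squares sum to $O(\log T)$, and Cauchy–Schwarz gives the second claim. ∎

### A.2 The Spending Lemma

In the next lemma, $z_j$ is the unspent budget, $s_j$ the amount of style bought, $g_j$ its price, and $r_j$ an error.

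**Lemma A.2.** *Let $\beta>0$, $s_j\in[0,1]$ and $\beta+|g_j|\le K$, and suppose*
$$
z_j=z_{j-1}+\beta-s_jg_j+r_j\qquad(1\le j\le J).
$$
*Assume that $s_j=1$ whenever $z_{j-1}>K$, and that $s_j=0$ whenever $z_{j-1}<-K$. Put*
$$
\bar s=\frac1J\sum_js_j,\qquad W=1+|z_0|+\sum_j|r_j|+\sum_{j<J}|g_{j+1}-g_j| .
$$
*If $W/J$ is sufficiently small, then $\bar s\ge\beta/(4K)$ and, for all $\theta\in(0,1]$,*
$$
\sum_j(\theta-s_j)g_j\ \ge\ \beta J\log(\theta/\bar s)-O(W).
$$
*The constants depend only on $\beta$ and $K$.*

*Proof.* Write $z=\varphi(z)+e(z)-d(z)$, where $\varphi$ clips $z$ to $[-2K,2K]$, $e(z)=(z-2K)^+$ and $d(z)=(-2K-z)^+$. Let $z_j'=z_j-r_j$, so that $|z_j'-z_{j-1}|\le K$. For $f\in\{\varphi,e,d\}$ put $\Delta f_j=f(z_j')-f(z_{j-1})$. These functions are 1-Lipschitz, so $\Delta f_j$ differs from $f(z_j)-f(z_{j-1})$ by at most $|r_j|$. We record three facts.

- If $\Delta e_j\ne0$, then $z_{j-1}>K$ and so $s_j=1$. Also $\sum_j\Delta e_j\ge-W$.
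- If $\Delta d_j\neq0$, then $z_{j-1}<-K$, so $s_j=0$ and $\Delta d_j<0$. Hence $\sum_j|\Delta d_j|=-\sum_j\Delta d_j\le W$.
- Since $|\varphi|\le2K$, telescoping gives $\sum_j\Delta\varphi_j=O(W)$, and summation by parts gives $\sum_jg_j\Delta\varphi_j=O(W)$.

Define the effective price $h_j=g_j+\Delta e_j$, which satisfies $|h_j|\le2K$. The first fact gives $s_j\Delta e_j=\Delta e_j$, so
$$
\beta-s_jh_j=\Delta\varphi_j-\Delta d_j. \tag{5}
$$
Summing (5) gives $\sum_js_jh_j=\beta J+O(W)$. In particular $\bar s\ge\beta/(4K)$ when $W/J$ is small.

Next multiply (5) by $h_j$ and sum. Both $e$ and $\varphi$ are nondecreasing, so $\Delta e_j\Delta\varphi_j\ge0$. Therefore
$$
\beta\sum_jh_j-\sum_js_jh_j^2=\sum_jg_j\Delta\varphi_j+\sum_j\Delta e_j\Delta\varphi_j-\sum_jh_j\Delta d_j\ge-O(W).
$$
By Cauchy–Schwarz,
$$
\sum_js_jh_j^2\ge\frac{(\sum_js_jh_j)^2}{J\bar s}\ge\frac{\beta^2J}{\bar s}-O(W).
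$$
Thus $\sum_jh_j\ge\beta J/\bar s-O(W)$. Finally,
$$
\sum_j(\theta-s_j)g_j=\theta\sum_jh_j-\sum_js_jh_j+(1-\theta)\sum_j\Delta e_j\ge\beta J\Big(\frac\theta{\bar s}-1\Big)-O(W),
$$
and $x-1\ge\log x$ completes the proof. ∎

### A.3 A Budget Has No Regularized Regret

Both schemes are instances of one online problem. Let $P\subseteq X$ be nonempty polytopes, and define
$$
\|v\|=\max_{x\in X}|\langle x,v\rangle|,\qquad M_Y(U)=\max_{x\in Y}\langle x,U\rangle,\qquad\theta(x)=\max\{\theta\in[0,1]:x\in\theta P+(1-\theta)X\}.
$$
The learner plays $x_t\in X$ and observes $\hat v_t$, where $\|\hat v_t\|,\|v_t\|\le L$. Let
$$
U_t=U_0+\sum_{s\le t}\hat v_s,\qquad c_t=\beta t+\sum_{s\le t}\langle x_s,\hat v_s\rangle-M_X(U_t).
$$
Round $t$ is preferred exactly when $c_{t-1}\ge0$, and then $x_t$ attains $M_P(U_{t-1})$. The *lag* of a recovery round is $M_X(U_{t-1})-\langle x_t,U_{t-1}\rangle$.

At a styled opening, $X$ is the simplex, $P=\{p_I\}$, $U_0=R_0(I)$ and $c_t=-\max_aB_t(I,a)$. In the whole-tree scheme, $X=\Sigma^1$. The lag is zero under rule (a) and in the whole-tree scheme.

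**Proposition A.3.** *Suppose $V:=1+\sum_{t<T}\|v_{t+1}-v_t\|=O(\sqrt{T\log T})$. Then, for large $T$ and uniformly over $x\in X$ with $\theta(x)>0$,*
$$
\frac1T\sum_{t\le T}\langle x-x_t,v_t\rangle\le\beta\log\frac{\theta(\bar x_T)}{\theta(x)}+O(\rho_T).
$$

*Proof.* **Step 1: blocks.** Split time into $J=\lfloor T/n\rfloor$ blocks of length $n$. Block $j$ consists of the rounds in $(t_j,t_{j+1}]$, where $t_j=(j-1)n$. Let $w_j=v_{t_j+1}$. We choose $\eta_j$ so that every interval $Q$ within block $j$ satisfies
$$
\Big\|\sum_{t\in Q}(\hat v_t-w_j)\Big\|\le\eta_j,\qquad\Big|\sum_{t\in Q}\langle x_t,\hat v_t-w_j\rangle\Big|\le\eta_j .
$$

- In the *fast case* (exact feedback, with rule (a) or the whole-tree scheme), take $n=1$ and $\eta_j=0$.
- Otherwise take $n=\lceil T^{1/3}\rceil$ and the least valid $\eta_j\ge1$. By (4), $\sum_j\eta_j=O(nV+T\sqrt{\log T/n})$.

Put $E=nV+\sum_j\eta_j$. In both cases $E\log(2n)=O(T\rho_T)$.

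**Step 2: the lag.** Let $\omega_j$ be the largest lag in block $j$, or zero if the block has no recovery round. We claim that
$$
\sum_j\min(\omega_j,n)=O(E). \tag{6}
$$
Only rules (b) and (c) need proof. Both play only actions with $B_{t-1}(a)>0$. So the lag in round $t$ is at most $m_{t-1}$, where $m_t=\max_a\delta(a)B_t^+(a)$.

For rule (c), let $\Psi_t=\sum_a\delta(a)B_t^+(a)^2$. The calculation in Lemma A.1 gives
$$
\Psi_t\le\Psi_{t-1}-2\beta\sum_a\delta(a)B_{t-1}^+(a)+O(1)\le\Psi_{t-1}-2\beta\sqrt{\Psi_{t-1}}+O(1).
$$
Thus $\Psi_t$ is bounded, and $\omega_j=O(1)=O(\eta_j)$.

For rule (b), fix block $j$ and list the actions in nondecreasing order of $w_j(a)$. Suppose the rounds in $(t',t'']$ are recovery rounds of this block. We show by induction along the list that
$$
\delta(a)B_t(a)\le m_{t'}-\beta(t-t')+O(\eta_j)\qquad(t'\le t\le t''). \tag{7}
$$
Over $\ell$ consecutive such rounds in which no action listed before $a$ is played, $B(a)$ increases by at most $-\beta\ell+2\eta_j$. Since $\delta(a)\ge1$, this proves (7) if no earlier action is played in $(t',t]$.

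Otherwise let $s\le t$ be the last round in which an earlier action $a'$ is played. Then $\delta(a)B_{s-1}(a)\le\delta(a')B_{s-1}(a')$, and the induction hypothesis bounds the right side. Round $s$ adds $O(1)$, and the preceding observation applies to $(s,t]$. This proves (7).

A maximal stretch of recovery rounds within the block starts either at $t'=t_j$ or just after a preferred round. After a preferred round, $m=O(1)$. Hence
$$
m_t\le\big(m_{t_j}-\beta(t-t_j)\big)^++O(\eta_j)\qquad(t_j\le t\le t_{j+1}).
$$
Taking $t=t_{j+1}$ and summing over $j$ gives $\sum_j\min(m_{t_j},\beta n)=O(E)$. Since $\omega_j\le m_{t_j}+O(\eta_j)$, (6) follows.

**Step 3: leaders.** For $Y\in\{X,P\}$, choose $y_j\in Y$ attaining $M_Y(U_{t_j})$. Take $y_j=x_{t_j+1}$ whenever that is a valid choice. Let $\alpha_j=\langle y_j,w_j\rangle$, $\alpha_j'=\langle y_{j+1},w_j\rangle$ and $o_j=|\alpha_j'-\alpha_j|$. We add a superscript $Y$ when needed.

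Optimality of $y_j$ and $y_{j+1}$ gives
$$
n\alpha_j-\eta_j\le M_Y(U_{t_{j+1}})-M_Y(U_{t_j})\le n\alpha_j'+\eta_j. \tag{8}
$$
In particular $\alpha_j'-\alpha_j\ge-2\eta_j/n$. Also $|\alpha_j'-\alpha_{j+1}|\le\|w_{j+1}-w_j\|$, so telescoping gives $\sum_j(\alpha_j'-\alpha_j)=O(V)$. Together these imply
$$
n\sum_jo_j=O(E),\qquad n\sum_{j<J}|\alpha_{j+1}-\alpha_j|=O(E). \tag{9}
$$

Now suppose $x\in Y$ is within $\omega$ of optimal in $Y$ for $U_{t_j+i}$, where $0<i<n$. Compare $x$ with $y_j$ at times $t_j$ and $t_j+i$, and with $y_{j+1}$ at times $t_j+i$ and $t_{j+1}$. This gives
$$
i\,\langle x-y_j,w_j\rangle\ge-\omega-2\eta_j,\qquad(n-i)\,\langle y_{j+1}-x,w_j\rangle\ge-\omega-2\eta_j .
$$
Consequently
$$
|\langle x,w_j\rangle-\alpha_j|\le o_j+\frac{\omega+2\eta_j}{\min(i,n-i)}. \tag{10}
$$

**Step 4: reduction to Lemma A.2.** Let $s_j$ be the fraction of preferred rounds in block $j$, and let $g_j=\alpha_j^X-\alpha_j^P$. Apply (10) with $Y=P$ in preferred rounds and with $Y=X$ in recovery rounds. The first round of a block contributes no error in the fast case, and an error $O(1)=O(\eta_j)$ otherwise. If $\omega_j>n$, use the trivial bound $O(n)$ for the whole block. We obtain
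$$
\sum_{t\in\text{block }j}\langle x_t,\hat v_t\rangle=n(\alpha_j^X-s_jg_j)+O\Big(n(o_j^X+o_j^P)+\big(\eta_j+\min(\omega_j,n)\big)\log(2n)\Big). \tag{11}
$$
By (6) and (9), the absolute errors in (11) sum to $O(T\rho_T)$.

Set $z_j=c_{t_{j+1}}/n$. By (8), (9) and (11),
$$
z_j=z_{j-1}+\beta-s_jg_j+r_j,\qquad n\sum_j|r_j|=O(T\rho_T).
$$
In one round $c_t$ changes by at most $K=\beta+2L$. So $z_{j-1}>K$ forces $s_j=1$, and $z_{j-1}<-K$ forces $s_j=0$. By (9), Lemma A.2 applies with $nW=O(T\rho_T)$.

Let $T'=nJ$. Summing (8) and (11) and applying the lemma gives, for every $\theta\in(0,1]$,
$$
\begin{aligned}
\sum_{t\le T'}\langle x_t,\hat v_t\rangle-\theta M_P(U_{T'})-(1-\theta)M_X(U_{T'})
&=n\sum_j(\theta-s_j)g_j+O(T\rho_T)\\
&\ge\beta T'\log(\theta/\bar s)-O(T\rho_T).
\end{aligned}
$$
Take $\theta=\theta(x)$. Then $\langle x,U_{T'}\rangle\le\theta M_P(U_{T'})+(1-\theta)M_X(U_{T'})$, so
$$
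\frac1{T'}\sum_{t\le T'}\langle x-x_t,\hat v_t\rangle\le\beta\log\frac{\bar s}{\theta(x)}+O(\rho_T).
$$
At least $\bar sT'$ of the first $T$ plays lie in $P$, so $\theta(\bar x_T)\ge\bar sT'/T$. Passing from $T'$ to $T$ therefore costs $O(n/T)$. Replacing $\hat v_t$ by $v_t$ costs $O(\sqrt{\log T/T})$ by (4). Both errors are $O(\rho_T)$. ∎

### A.4 Proof of Theorem 4.1

At a styled opening, $v_t(I)$ depends only on player 2's strategy and on player 1's decisions after $I$. All of these are unstyled, and the dependence is Lipschitz. In the whole-tree scheme, $v_t$ depends only on player 2's strategy. So Lemma A.1 verifies the hypothesis of Proposition A.3 in both schemes.

For the opening scheme, use the counterfactual decomposition underlying CFR (Zinkevich et al., 2007). For any strategy $\tau$ of player 1,
$$
u(\tau,\sigma_t^2)-u(\sigma_t)=\sum_I\pi_\tau^1(I)\,\langle\tau(I)-\sigma_t(I),v_t(I)\rangle ,
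$$
where $I$ ranges over player 1's information sets and $\pi^1_\tau(I)$ is player 1's own reach probability. At an opening, this probability is 1 and $\bar\sigma_T^1(I)$ is the unweighted average of the $\sigma_t(I)$.

Average this identity over $t$. Apply Proposition A.3 on $\mathcal O$, and Lemma A.1 with (4) elsewhere. Writing $\bar u=\frac1T\sum_tu(\sigma_t)$, we obtain
$$
u(\tau,\bar\sigma_T^2)-\bar u\le\operatorname{Dis}(\tau)-\operatorname{Dis}(\bar\sigma_T^1)+O(\rho_T).
$$
In the whole-tree scheme this inequality is Proposition A.3 itself. The same decomposition for player 2 gives $\bar u\le\operatorname{val}(\bar\sigma_T^1)+O(\rho_T)$. Therefore
$$
u(\tau,\bar\sigma_T^2)-\operatorname{Dis}(\tau)\le\operatorname{val}(\bar\sigma_T^1)-\operatorname{Dis}(\bar\sigma_T^1)+O(\rho_T). \tag{12}
$$
Since $\operatorname{val}(\tau)\le u(\tau,\bar\sigma_T^2)$, this proves (2).

The function $F=\epsilon+\operatorname{Dis}$ is lower semicontinuous and finite somewhere. So it has a minimizer $\sigma^*$, whose shares $\theta_I^*$ are positive. The function $\epsilon$ is convex, the shares are concave, and $-\log$ is decreasing and 1-strongly convex on $(0,1]$. Hence
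$$
F(\sigma^*)\le F\Big(\frac{\sigma+\sigma^*}2\Big)\le\frac{F(\sigma)+F(\sigma^*)}2-\frac18\sum_I\beta_I\big(\theta_I(\sigma)-\theta_I^*\big)^2 . \tag{13}
$$
This proves that the optimal shares are unique and, with (2), that $\theta_I(\bar\sigma_T^1)-\theta_I^*=O(\sqrt{\rho_T})$. The claims about $\epsilon=F-\operatorname{Dis}$ follow. ∎

## Appendix B. Proofs of Efficiency and Calibration

Move from $\sigma^*$ a small step toward any strategy $\tau$. Convexity of $\epsilon$, concavity of the shares and optimality of $\sigma^*$ give the first-order condition
$$
\sum_I\beta_I\frac{\theta_I(\tau)}{\theta_I^*}\le b+\epsilon(\tau)-\epsilon^* . \tag{14}
$$

### B.1 Proof of Theorem 4.2

**Part 1.** A strategy violating either optimality claim would have a smaller value of $F$ than $\sigma^*$.

For the converse, the pairs weakly dominated by an attainable pair form a polyhedron. Every Pareto-optimal point of a polyhedron optimizes a linear objective with strictly positive weights (Isermann, 1974). So a Pareto-optimal pair $(\epsilon^\circ,\theta^\circ)$ minimizes $\epsilon-\sum_I\mu_I\theta_I$ for some $\mu_I>0$. Put $\beta_I=\mu_I\theta_I^\circ$. For every $\tau$,
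$$
\epsilon(\tau)-\sum_I\beta_I\log\frac{\theta_I(\tau)}{\theta_I^\circ}\ge\epsilon(\tau)-\sum_I\mu_I\big(\theta_I(\tau)-\theta_I^\circ\big)\ge\epsilon^\circ .
$$
Thus $(\epsilon^\circ,\theta^\circ)$ is the limit for these budgets.

**Part 2.** Taking an NE strategy in (14) gives $\epsilon^*\le b$. Taking any $\tau$ with $\epsilon(\tau)\le b$ gives the factor 2.

For the first bound to be attained, take one decision whose preferred action costs 1 regardless of the opponent, and let $\beta<1$. Then $\theta^*=\epsilon^*=\beta$. For the second, take matching pennies with payoffs $\pm1$, preferred action Heads and $\beta=1$. The minimizer of $|2\theta-1|-\log\theta$ is $\theta^*=1/2$, while pure Heads has share 1 and exploitability 1.

**Part 3.** Passing to the limit in (12) gives, for every $\tau$,
$$
u(\tau,y)-\operatorname{Dis}(\tau)\le\operatorname{val}(\sigma^*)-\operatorname{Dis}(\sigma^*)\le u(\sigma^*,y)-\operatorname{Dis}(\sigma^*).
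$$
So $\sigma^*$ maximizes $u(\cdot,y)-\operatorname{Dis}$. This problem separates over openings. The least cost of a share of at least $\theta$ at $I$ is $\theta g_I$. Hence $\theta_I^*$ maximizes $\beta_I\log\theta-\theta g_I$ on $(0,1]$, which gives the formula.

**Part 4.** We use an exact-penalty argument in the manner of Mangasarian & Meyer (1979). For $\theta\in[0,1]^{\mathcal O}$, let $\mathcal E(\theta)$ be the least exploitability of a strategy with shares at least $\theta$. This is a polyhedral convex function. Let $Z$ be its zero set. Hoffman's (1952) error bound gives $\kappa>0$ with $\mathcal E(\theta)\ge\kappa\operatorname{dist}(\theta,Z)$.

Let $\theta^\circ$ maximize $H(\theta)=\sum_I(\beta_I/b)\log\theta_I$ on $Z$. By hypothesis $\theta^\circ$ is positive. Given $\tau$, let $\theta'$ be the point of $Z$ nearest to $\theta(\tau)$. Since $\langle\nabla H(\theta^\circ),\theta'-\theta^\circ\rangle\le0$, concavity gives
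$$
H(\theta(\tau))-H(\theta^\circ)\le\langle\nabla H(\theta^\circ),\theta(\tau)-\theta'\rangle\le\|\nabla H(\theta^\circ)\|_2\,\epsilon(\tau)/\kappa .
$$
If $b<\kappa/\|\nabla H(\theta^\circ)\|_2$, every $\tau$ with $\epsilon(\tau)>0$ therefore has $F(\tau)>-bH(\theta^\circ)$. An NE strategy attains $-bH(\theta^\circ)$. So $\epsilon^*=0$ and $\theta^*=\theta^\circ$. ∎

### B.2 Proof of Theorem 4.3

The budgets in (3) are positive and sum to $b$, so $\epsilon^k\le b$ by Theorem 4.2. Write $q^k=\beta^k/b$, $G(\sigma)=\epsilon(\sigma)-b\log S(\sigma)$ and $G^k=\epsilon^k-b\log S^k$. By Jensen's inequality,
$$
G(\sigma)=\min_q\Big[\epsilon(\sigma)-b\sum_Iq_I\log\frac{\lambda_I\theta_I(\sigma)}{q_I}\Big],
$$
where $q$ ranges over probability vectors and the minimum is attained at $q_I\propto\lambda_I\theta_I(\sigma)$. By Theorem 4.1, a run minimizes the bracket over $\sigma$. The update (3) minimizes it over $q$. Hence $G^k$ is nonincreasing.

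Let $\tau$ minimize $G$, and put $q_I^\circ=\lambda_I\theta_I(\tau)/S(\tau)$. Using $x\ge1+\log x$,
$$
\sum_Iq_I^k\frac{\theta_I(\tau)}{\theta_I^k}=\sum_Iq_I^\circ\,\frac{S(\tau)}{S^k}\,\frac{q_I^k}{q_I^{k+1}}\ge1+\log\frac{S(\tau)}{S^k}+\sum_Iq_I^\circ\log\frac{q_I^k}{q_I^{k+1}} .
$$
Combining this with (14) for run $k$ yields
$$
G^k-G(\tau)\le b\sum_Iq_I^\circ\log\frac{q_I^{k+1}}{q_I^k}.
$$
Sum over the first $k$ runs. The right side telescopes to at most $b\log|\mathcal O|$, because $q^1$ is uniform. By monotonicity, the left side is at least $k(G^k-G(\tau))$. This proves the stated bound, and the factor $|\mathcal O|^{1/k}$ follows by exponentiating.

Finally, $G$ has the same form as $F$, up to a constant, with the single share $S/\sum_I\lambda_I$. So the argument for (13) shows that $(\epsilon^k,S^k)$ converges to the unique optimal pair. The proof of Theorem 4.2(1) shows that these pairs, as $b$ varies, are exactly the Pareto-optimal pairs with $S>0$. ∎
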